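# Provably Strict Generalisation Benefit of Equivariance for Every Isotropic Learner

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elesedy and Zaidi computed the test error saved by averaging the least-squares predictor over a compact symmetry group of the task. Their result leaves open whether another algorithm, such as a deep network trained by SGD, could acquire the symmetry from data and leave nothing to be saved. We rule this out in the same regression model. We extend their formula to every learning algorithm that has no preferred basis, and bound the benefit from below at every sample size and noise level. The bound holds for all other algorithms on average over the orientation of the task, and its large-sample constant is optimal for every group and every linear target. For invariant targets it is exact without noise, and with noise it is matched by ridge regression up to a factor $(d+1)/(d-2)$ in the sample size.

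## 1 Introduction

Averaging a predictor over a symmetry of the task never increases its squared test error. The decrease, called the *generalisation gap* $\Delta$, is the squared norm of the part of the predictor that violates the symmetry. Its size therefore depends on the algorithm that produced the predictor.

Elesedy and Zaidi (2021, Theorem 13) found it for one algorithm, minimum-norm least squares. Let a compact group $\mathcal G$ act on $\mathbb R^d$ and $\mathbb R^k$ by orthogonal representations $\phi$ and $\psi$. Draw $n$ examples with $X\sim\mathcal N(0,I_d)$ and $Y=\Theta^\top X+\xi$, where $\Theta$ is equivariant and $\xi$ has covariance $\sigma^2I_k$. Their formula is
$$
\mathbb E[\Delta]=\sigma^2r(n,d)\dim A+c(n,d)\big((d+1)\|\Theta\|_F^2-\operatorname{Tr}(J_{\mathcal G}\Theta^\top\Theta)\big).\tag{1}
$$
Here $A$ is the space of linear maps that average to zero, $J_{\mathcal G}=\int_{\mathcal G}(\chi_\phi(g)\psi(g)+\psi(g^2))\,d\lambda(g)$, and
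$$
c(n,d)=\frac{n(d-n)_+}{d(d-1)(d+2)},\qquad
r(n,d)=\begin{cases}\frac{n}{d(d-n-1)}&n<d-1\\ \frac1{n-d-1}&n>d+1\\ \infty&\text{otherwise.}\end{cases}
$$

One of their motivations was the possibility that SGD favours equivariant predictors by itself, whatever the architecture. A calculation for least squares cannot exclude this. Nor does it say how much of (1) comes from the symmetry and how much from the defects of an unregularised estimator. We address both questions by studying the smallest gap that any algorithm can have.

### 1.1 Our Contributions

Call a learner *isotropic* if rotating its training data rotates the distribution of its output accordingly. It may be randomised and may return a non-linear function. Least squares, ridge regression, kernel ridge regression with a rotation-invariant kernel, and fully connected networks trained by SGD are all isotropic.

Our main result is Theorem 5. It gives an exact expression for the gap of every isotropic learner, of which (1) is a special case, together with explicit lower bounds. It is simplest to state when $\psi$ is irreducible and $q=d-k\ge1$. Then $\Theta^\top\Theta=s^2I_k$, and the linear part of the learned predictor has mean $a\Theta$ for a scalar $a$, the *gain*. We prove that
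$$
\mathbb E[\Delta]\ \ge\ a^2N\tau,\qquad\text{where}\qquad \frac{\sigma^2}{\tau}+\frac{(q-1)s^2}{s^2+q\tau}=n.\tag{2}
$$
The integer $N\ge\dim A-k^2+1$ is determined by characters. Some dependence on the gain is necessary, since the learner that always returns $0$ has no gap. If the excess risk is at most $\epsilon$ times that of the zero predictor, then $a\ge1-\sqrt\epsilon$.

The root of (2) satisfies
$$
\tau\ \ge\ \frac{\sigma^2}{n}+\frac{s^2(q-n-1)_+}{nq}.\tag{3}
$$
Thus both terms of (1) have counterparts for every isotropic learner, while the divergence at $n\approx d$ does not. Theorem 4 and Proposition 6 give learners that match our bounds. The main technical step is an inequality for the resolvent of a Wishart matrix (Lemma 11), which yields (2) in finite dimensions with no error term.

Section 4 shows that isotropic learners must put weight on irrelevant input directions. Section 5 turns this into bounds on the gap. Section 6 treats neural networks and non-linear targets.

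## 2 Related Work

**Symmetry and Generalisation.** Elesedy (2021) extended the strict benefit of invariance to kernel ridge regression. Mei et al. (2021) and Tahmasebi and Jegelka (2023) quantified the benefit for kernel methods in high dimensions and on manifolds, and Chen et al. (2020) analysed data augmentation as variance reduction. Lawrence et al. (2025) treated invariant ridge and ridgeless regression when the covariance breaks the symmetry. Perin and Deny (2024) used a kernel theory to explain failures of networks to learn symmetries. Tahmasebi and Weber (2026) determined how many group elements are needed to approximate the average of an arbitrary model. We know of no earlier lower bound on the gap that is uniform over learning algorithms.

**Rotation-Invariant Algorithms.** The use of an algorithm's rotation invariance to bound its *risk* from below is well established (Ng, 2004; Li et al., 2021; Abbe and Boix-Adserà, 2022; Warmuth et al., 2024), and we take our class of learners from this literature. Closest to our estimates is Dicker (2016), who builds on Marchand (1993) to show that ridge regression is asymptotically minimax on spheres. His finite-sample error terms involve the condition number of the design. A risk bound does not by itself bound the gap, because the error may be equivariant and survive averaging.

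**Tools.** The span argument in Lemma 2 is from Dicker (2016, Lemma B.7). The terms of Theorem 5 proportional to $\sigma^2/n$ come from the classical Cramér–Rao inequality on a manifold (see Hendriks, 1991). Our Wishart calculations use integration by parts in the manner of Stein (1981) and Haff (1979). With $q$ in place of $q-1$, the equation in (2) is the Marchenko–Pastur fixed point, which Tse and Hanly (1999) obtained as a large-system limit for linear estimators.

## 3 Preliminaries

**Notation and Technicalities.** Let $\mu=\mathcal N(0,I_d)$ and $V=L^2(\mu;\mathbb R^k)$. The sample $D$ consists of $n$ independent pairs with $X_i\sim\mu$ and $Y_i=f^*(X_i)+\xi_i$. The noise $\xi_i\sim\mathcal N(0,\sigma^2I_k)$ is independent of $X_i$, and $\sigma\ge0$. Formula (1) depends on the noise only through its covariance, so Gaussian noise suffices to recover it. The row-stacked data are $\mathbf X,\mathbf Y,\boldsymbol\xi$. We write $\Pi_E$ for orthogonal projection onto $E$ and $f_W(x)=W^\top x$ for $W\in\mathbb R^{d\times k}$. Matrices carry the Frobenius inner product.

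**Invariance, Equivariance and Symmetry.** An element $\kappa=(U_1,U_2)$ of $K=O(d)\times O(k)$ acts on examples, functions and matrices by
$$
\kappa(x,y)=(U_1x,U_2y),\qquad(\kappa f)(x)=U_2f(U_1^\top x),\qquad\kappa W=U_1WU_2^\top .
$$
The group $\mathcal G$ acts through $(\phi,\psi)$, and its fixed points are called equivariant. The target $f^*\in V$ is always equivariant. We write $\lambda$ for Haar probability measure, $\chi$ for characters, and $(\chi|\chi')=\int\chi\chi'\,d\lambda$.

The average $\mathcal Qf=\int gf\,d\lambda(g)$ is the orthogonal projection onto the equivariant functions. Put $f^\perp=f-\mathcal Qf$, and likewise for matrices. Then $\mathbb R^{d\times k}=S\oplus A$, where $S$ and $A$ are the image and kernel of $\mathcal Q$, and $\dim A=dk-(\chi_\psi|\chi_\phi)$. By Pythagoras' theorem, the squared test error of $f$ exceeds that of $\mathcal Qf$ by
$$
\Delta(f,\mathcal Qf)=\|f^\perp\|_\mu^2
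$$
(Elesedy and Zaidi, 2021, Lemmas 1 and 6).

## 4 Isotropic Learners

### 4.1 Setup

A *learner* is a Markov kernel from samples to $V$, with output $\hat f$. It is *isotropic* if, for all $\kappa\in K$ and all $D$, its output on $\kappa D$ has the law of $\kappa$ applied to its output on $D$. It may depend on $\sigma$ and on the orbit $Kf^*$. We assume finite risk, so $\mathbb E\|\hat f\|_\mu^2<\infty$, and write $\Delta=\Delta(\hat f,\mathcal Q\hat f)$.

**Example 1 (Arbitrary learners).** Given any learner, draw $\kappa$ uniformly from $K$, run the learner on $\kappa D$, and apply $\kappa^{-1}$ to the result. This procedure is isotropic. Its risk and gap are those of the original learner on the task $(\kappa f^*,\kappa\mathcal G\kappa^{-1})$, averaged over $\kappa$. All our lower bounds therefore hold for every learner on average over the orientation of the task. The averaging is needed, since a learner could have one particular action of $\mathcal G$ built in.

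The *linear part* of $\hat f$ is $W=\int x\hat f(x)^\top d\mu(x)$, and we put $M=\mathbb E[W]$. The map $\hat f\mapsto f_W$ is the orthogonal projection onto linear functions. It commutes with $K$, and hence with $\mathcal Q$, so
$$
\Delta=\|W^\perp\|_F^2+\|(\hat f-f_W)^\perp\|_\mu^2.\tag{4}
$$

We use two consequences of isotropy. First, if $\kappa f^*=f^*$ then $\kappa D$ has the law of $D$, so $\kappa W$ has the law of $W$. In particular $M\in S$.

Second, let $\widetilde W(D)$ be the mean of $W$ over the learner's internal randomness. It exists on a $K$-invariant set of probability one, and we set it to $0$ elsewhere. Then
$$
\widetilde W(\kappa D)=\kappa\widetilde W(D)\quad\text{for all }\kappa\text{ and }D.\tag{5}
$$

### 4.2 Weight on Irrelevant Directions

The next two results say that a learner cannot put weight on an input direction $u$ without also putting weight on directions orthogonal to it. In both, $E\subset\mathbb R^d$ is a subspace of dimension $q\ge1$, and $u\in E^\perp$ and $v\in\mathbb R^k$ are unit vectors.

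**Lemma 2.** For any target and any isotropic learner,
$$
\mathbb E\|\Pi_EWv\|^2\ge\frac{(q-n-1)_+}{n}\,(u^\top Mv)^2 .
$$

*Proof.* Assume $q>n+1$. By Jensen's inequality we may replace $W$ with $\widetilde W$. The orthogonal map that fixes the span of the inputs and negates its complement fixes $D$. So (5) gives $\widetilde Wv=\mathbf X^\top c$ for some $c\in\mathbb R^n$.

Let $x=\mathbf Xu$, and let $Z\in\mathbb R^{n\times q}$ hold the coordinates of the inputs in an orthonormal basis of $E$. These are independent standard Gaussians, and
$$
|u^\top\widetilde Wv|=|x^\top c|\le\big(x^\top(ZZ^\top)^{-1}x\big)^{1/2}\|Z^\top c\|,\qquad\|Z^\top c\|=\|\Pi_E\widetilde Wv\|.
$$
Take expectations and apply Cauchy–Schwarz, using the inverse Wishart mean $\mathbb E[(ZZ^\top)^{-1}]=I_n/(q-n-1)$. ∎

For $\sigma>0$ and real $n,s>0$, let $\tau(n,q,s)$ be the positive root of the equation in (2). It is unique, because the left side decreases from $\infty$ to $0$. For $\sigma=0$ define it as the limit $\tau_0=s^2(q-n-1)_+/(nq)$. Since $\tau\ge\tau_0$,
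$$
n\tau=\sigma^2+\frac{(q-1)s^2\tau}{s^2+q\tau}\ge\sigma^2+\frac{(q-1)s^2\tau_0}{s^2+q\tau_0}=\sigma^2+n\tau_0,
$$
which is (3).

**Proposition 3.** Let $f^*$ be continuously differentiable, Lipschitz and constant along $E$. Suppose that $\mathbb E\|\partial_uf^*(X)\|^2\le s^2$ with $s>0$. Then every isotropic learner satisfies
$$
\mathbb E\|\Pi_EWv\|^2\ge\frac{q\,\tau(n,q,s)}{s^2}\,(u^\top Mv)^2 .
$$

The proof integrates by parts along the rotations that mix $u$ with $E$. Weighting these rotations equally would give only $\sigma^2/n$ in place of $\tau$. We instead favour the directions of $E$ that the sample has explored least.

*Proof.* The case $\sigma=0$ is Lemma 2, so let $\sigma>0$. Define $x$ and $Z$ as before. Put $w_0=u^\top\widetilde Wv$, and let $w\in\mathbb R^q$ hold the coordinates of $\Pi_E\widetilde Wv$. Set
$$
\gamma=\frac{q\sigma^2}{s^2},\qquad R=(Z^\top Z+\gamma I)^{-1},\qquad T=\frac{R}{\operatorname{Tr}R}.
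$$

Let $Z_j$ be the $j$th column of $Z$. Let $\partial_j$ be the derivative at $t=0$ along the rotation of the inputs
$$
(x,Z_j)\mapsto(x\cos t+Z_j\sin t,\ Z_j\cos t-x\sin t),
$$
with the labels held fixed. By (5), $(w_0,w_j)$ rotates in the same way. Hence $w$ is smooth along these rotations and $\partial_jw_l=-\delta_{jl}w_0$. The density $p$ of the sample satisfies
$$
\partial_j\log p=Z_j^\top\eta,\qquad\eta_i=\sigma^{-2}\langle\xi_i,\partial_uf^*(X_i)\rangle.
$$

With $z=Z^\top x$ we have $\partial_jR=R(e_jz^\top+ze_j^\top)R$. This gives $\sum_j(\partial_jR)e_j=R^2z+(\operatorname{Tr}R)Rz$ and $\partial_j\operatorname{Tr}R=2(R^2z)_j$. Therefore
$$
\sum_j(\partial_jT)e_j=(I+T-2T^2)Rz .
$$

The rotations are periodic and preserve Lebesgue measure, so $\int\partial_j(T_{lj}w_l\,p)=0$. The integral converges absolutely, because $w_0$ and $w$ are square integrable and $T$, $\partial_jT$ and $\partial_j\log p$ grow at most polynomially. Summing over $j$ and $l$ and using $\operatorname{Tr}T=1$ gives
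$$
\mathbb E[w_0]=\mathbb E\langle w,\zeta\rangle,\qquad\zeta=(I+T-2T^2)RZ^\top x+TZ^\top\eta .
$$

Since $f^*$ is constant along $E$, the pair $(x,\eta)$ is independent of $Z$. Also $\mathbb E[xx^\top]=I$, $\mathbb E[x\eta^\top]=0$ and $\mathbb E[\eta\eta^\top]\preceq(q/\gamma)I$. It follows that
$$
\mathbb E\|\zeta\|^2\le J:=\mathbb E\Big[\frac q\gamma\|ZT\|_F^2+\|ZR(I+T-2T^2)\|_F^2\Big].\tag{6}
$$

Lemma 11 in Appendix A shows that $\gamma J+(q-1)J/(1+J)\le n$. By (2), the same increasing expression equals $n$ at $s^2/(q\tau)$. Hence $J\le s^2/(q\tau)$. Finally, Cauchy–Schwarz and Jensen's inequality give
$$
(u^\top Mv)^2\le J\,\mathbb E\|w\|^2\le J\,\mathbb E\|\Pi_EWv\|^2.\qquad∎
$$

## 5 Generalisation Benefit for Isotropic Learners

We begin with invariant targets, where the answer is most complete, and then turn to the general case.

### 5.1 Regression with Invariant Target

Let $k=1$, let $\psi$ be trivial, and let $f^*(x)=\theta^\top x$ with $s=\|\theta\|>0$. The gain is $a=\langle M,\theta\rangle/s^2$. By Jensen's inequality, $(1-a)^2s^2\le\mathbb E\|\hat f-f^*\|_\mu^2$.

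**Theorem 4.** Let $d\ge3$ and $n\ge1$.

- Every isotropic learner satisfies
$$\mathbb E[\Delta]\ge a^2\dim A\;\tau(n,d-1,s).$$
- If $\sigma>0$, ridge regression with penalty $d\sigma^2/s^2$ has gain $a>0$ and satisfies
$$\mathbb E[\Delta]\le a^2\dim A\;\tau\big(\tfrac{d-2}{d+1}n,\,d-1,\,s\big).$$
- If $\sigma=0$, the infimum of $\mathbb E[\Delta]/a^2$ over isotropic learners with $a\ne0$ is exactly
$$\dim A\;\frac{s^2(d-n-2)_+}{n(d-1)} .$$

When $n>d+1$ and $s/\sigma\to\infty$, the lower bound is asymptotic to $a^2\sigma^2\dim A/(n-d+2)$. The least-squares value is $\sigma^2\dim A/(n-d-1)$. So for a strong signal, no learner with unit gain reduces the gap by more than three additional examples would.

At $n=d-2$, equation (2) gives $\tau\ge\sigma s/\sqrt{n(d-1)}$. For weak noise the unavoidable gap there is at least of order $\sigma$, which is much larger than either term of (3).

*Proof.* Let $E$ be the orthogonal complement of $\theta$. Since $\theta\in S$, we have $A\subset E$. The law of $W$ is invariant under $O(E)$, so
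$$
\mathbb E\|W^\perp\|^2=\frac{\dim A}{d-1}\,\mathbb E\|\Pi_EW\|^2 .
$$
The first claim follows from (4) and Proposition 3 with $u=\theta/s$. The second follows from Lemma 12 with $q=d-1$.

For the third claim it remains to approach the lower bound. If $n\ge d$, least squares recovers $\theta$ and has no gap. If $n<d$, it returns $P\theta$, where $P$ projects onto the span of the inputs, and $y=\|P\theta\|^2/s^2$ has law $\mathrm{Beta}(\frac n2,\frac{d-n}2)$. Consider the isotropic learner
$$
W=\frac{\mathbf 1\{y\le1-\delta\}}{1-y}\,P\theta .
$$
Its gain is $a=\mathbb E[\mathbf 1\{y\le1-\delta\}\,y/(1-y)]$. Because $\|\Pi_EP\theta\|^2=s^2y(1-y)$, we have $\mathbb E\|\Pi_EW\|^2=s^2a$. Hence
$$
\frac{\mathbb E[\Delta]}{a^2}=\frac{s^2\dim A}{(d-1)a}.
$$
As $\delta\downarrow0$, the gain increases to $n/(d-n-2)$ if $n<d-2$, and to $\infty$ otherwise. ∎

### 5.2 Regression with Equivariant Target

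Now let $f^*=f_\Theta$ with $\Theta\in S$ non-zero. Let $s_1,s_2,\dots$ be its distinct positive singular values. Let $E_i\subset\mathbb R^d$ and $F_i\subset\mathbb R^k$ be the corresponding singular spaces, of dimension $r_i$, and put $\Theta_i=\Pi_{E_i}\Theta$. Also set $E_0=\ker\Theta^\top$, $F_0=\ker\Theta$ and $q=\dim E_0$.

All these spaces are $\mathcal G$-invariant. For $i\ge1$ we identify $F_i$ with $E_i$ through the equivariant isometry $\Theta_i/s_i$. Then $\mathbb R^{d\times k}$ is the orthogonal sum of the lines $\mathbb R\Theta_i$ and the following *blocks*:

- $B_{ij}=E_i\otimes F_j$, for $i\ne j$ or $i=j=0$;
- $B_i^+$ and $B_i^-$, the traceless symmetric and the skew-symmetric matrices in $E_i\otimes F_i$, for $i\ge1$.

Blocks of dimension zero are omitted throughout. Write $N_B=\dim(A\cap B)$. In terms of characters,
$$
N_{ij}=\dim E_i\dim F_j-(\chi_{E_i}|\chi_{F_j}),\qquad
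N_i^\pm=\frac{r_i(r_i\pm1)}2-\frac12\int\big(\chi_{E_i}(g)^2\pm\chi_{E_i}(g^2)\big)\,d\lambda(g).
$$
These integers sum to $\dim A$. The learner enters through its energies and gains,
$$
\varepsilon_B=\frac{\mathbb E\|\Pi_BW\|_F^2}{\dim B},\qquad a_i=\frac{\langle M,\Theta_i\rangle}{\|\Theta_i\|_F^2},
$$
which do not depend on $\mathcal G$. By Jensen's inequality, $\sum_i(1-a_i)^2\|\Theta_i\|_F^2$ is at most the excess risk.

**Theorem 5.** For all $n,d,k\ge1$ and $\sigma\ge0$, every isotropic learner has the following properties.

**(a)** The gap is exactly
$$
\mathbb E[\Delta]=\sum_BN_B\,\varepsilon_B+\mathbb E\|(\hat f-f_W)^\perp\|_\mu^2 .
$$

**(b)** With all sums over positive indices,
$$
\begin{aligned}
\mathbb E[\Delta]\ge{}&\sum_ia_i^2\Big(N_{0i}\,\tau(n,q,s_i)+(N_{i0}+N_i^-)\frac{\sigma^2}n\Big)\\
&+\frac{\sigma^2}n\sum_{i<j}N_{ij}\left[\Big(\frac{a_is_i-a_js_j}{s_i-s_j}\Big)^2+\Big(\frac{a_is_i+a_js_j}{s_i+s_j}\Big)^2\right].
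\end{aligned}
$$

**(c)** Let $\ell$ be the maximum of $(\chi_\pi|\chi_\phi)$ over the real irreducible subrepresentations $\pi$ of $\psi$. Then
$$
\mathbb E[\Delta]\ge\frac{(d-\ell-n-1)_+}{n}\,\|M\|_F^2,\qquad\text{and}\qquad\|M\|_F^2=\sum_ia_i^2\|\Theta_i\|_F^2 .
$$

**(d)** Suppose $\sigma>0$, $\dim A>0$ and $(d,k)\ne(2,2)$. If the learner has smaller expected test error than the zero predictor, then the bound in (b) is strictly positive.

The proof is in Appendix B.1.

To recover (1), take least squares, $W=P\Theta+\mathbf X^+\boldsymbol\xi$. The moment formulae in Elesedy and Zaidi (2021, Appendix A) give $\mathbb E[(\mathbf X^\top\mathbf X)^+]=r(n,d)I$ and, for traceless $C$,
$$
\mathbb E\langle P,C\rangle^2=c(n,d)\big(\|C\|_F^2+\operatorname{Tr}C^2\big).
$$
With $s_0=0$, the energies are therefore
$$
\varepsilon_{ij}=\sigma^2r+cs_j^2,\qquad\varepsilon_i^-=\sigma^2r,\qquad\varepsilon_i^+=\sigma^2r+2cs_i^2 .
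$$
In (a), the coefficient of $\sigma^2r$ is $\dim A$. The coefficient of $cs_j^2$ is
$$
\sum_{i\ne j}N_{ij}+2N_j^+=(d+1)r_j-\int\big(\chi_\phi(g)\chi_{F_j}(g)+\chi_{F_j}(g^2)\big)\,d\lambda(g),
$$
and summing over $j$ gives (1).

The next result shows that the lower bounds are sharp in three regimes. It is proved in Appendix B.2.

**Proposition 6.**

**(a)** *Many examples.* For any $\mathcal G$, any $\Theta$ and $\sigma>0$, there are isotropic learners with $a_i\to1$ and
$$
n\,\mathbb E[\Delta]\to\sigma^2\Big(\dim A-N_{00}-\sum_iN_i^+\Big)\qquad(n\to\infty).
$$
This is also the limit of $n$ times the bound in Theorem 5(b).

**(b)** *Any sample size.* Let $\Theta^\top\Theta=s^2I_k$, as holds whenever $\psi$ is irreducible. Let $d\ge k+2$ and $\sigma>0$. Then, over isotropic learners with $a_1\ne0$,
$$
N_{01}\,\tau(n,q,s)\ \le\ \inf\frac{\mathbb E[\Delta]}{a_1^2}\ \le\ (N_{01}+k^2+k-2)\,\tau\big(\tfrac{d-k-1}{d+1}n,\,q,\,s\big).
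$$
Here $N_{01}\ge\dim A-k^2+1$.

**(c)** *No noise.* If $\sigma=0$ and $n<d$, least squares satisfies $\mathbb E[\Delta]\le\frac{d-n}n\|M\|_F^2$. So Theorem 5(c) is asymptotically sharp when $\ell+1=o(d-n)$.

**Example 7 (Rotations).** Let $SO(3)$ act on $\mathbb R^3$ at both ends, with $\Theta=I$. Then $\dim A=8$ and $N_1^+=5$. Least squares has a gap asymptotic to $8\sigma^2/n$. Of this, $5\sigma^2/n$ can be avoided by a learner that knows the singular values of $\Theta$. The remaining $3\sigma^2/n$ cannot be avoided by any isotropic learner whose excess risk tends to zero.

**Example 8 (Convolutions).** Let the cyclic group $C_d$ shift the coordinates of inputs and outputs, so that $\Theta$ is circulant. Then $\ell\le2$. Even if $\Theta$ is invertible and there is no noise, Theorem 5(c) gives $\mathbb E[\Delta]\ge(d-n-3)\|M\|_F^2/n$.

## 6 Neural Networks

### 6.1 Fully Connected Networks

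Consider a network $F(x)=W^Lh(W^1x;\vartheta)$, where $h$ represents any hidden layers and $\vartheta$ their parameters. Initialise $W^1$, $W^L$ and $\vartheta$ independently, with i.i.d. centred Gaussian entries in each of the two matrices. Train on the squared loss by gradient descent or SGD, possibly with momentum and weight decay.

**Proposition 9.** This learner is isotropic. Whenever its risk is finite, the lower bounds of Theorems 4 and 5 apply to it, for any width, depth, step sizes and number of steps.

*Proof.* We follow the standard argument of Ng (2004) and Li et al. (2021). For $\kappa=(U_1,U_2)$, consider the map
$$
(W^1,\vartheta,W^L)\mapsto(W^1U_1^\top,\vartheta,U_2W^L).
$$
It is a linear isometry of the parameters that preserves the initial law and sends $F$ to $\kappa F$. It carries each minibatch loss on $D$ to the corresponding loss on $\kappa D$. By induction it carries the iterates on $D$ to the iterates on $\kappa D$. ∎

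So under the hypotheses of Theorem 5(d), a network that learns anything at all gains strictly from averaging, whatever the implicit bias of SGD.

### 6.2 Non-Linear Targets

The results of Section 4 do not require a linear target. They give the following bounds in terms of $M$, whose squared distance from the linear part of $f^*$ is at most the excess risk.

**Proposition 10.** The inequality in Theorem 5(c) holds for every equivariant $f^*\in V$. Suppose also that $f^*$ is continuously differentiable, $s$-Lipschitz, and constant along a $\mathcal G$-invariant subspace $E$ of dimension $q\ge1$. Then every isotropic learner satisfies
$$
\mathbb E[\Delta]\ge\frac{\tau(n,q,s)}{s^2}\operatorname{Tr}(MN_EM^\top),\qquad N_E=qI_k-\int\chi_E(g)\psi(g)\,d\lambda(g).
$$

*Proof.* The proof of the inequality in Theorem 5(c) uses only Lemma 2 and $M\in S$, so it applies unchanged.

For the second claim, the law of $W$ is $O(E)$-invariant. Hence $\Pi_EM=0$, and there is a symmetric matrix $C$ such that
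$$
\mathbb E[(e^\top Wv)(e'^\top Wv')]=\langle e,e'\rangle\,v^\top Cv'\qquad(e,e'\in E).
$$
Applying Proposition 3 with $u$ parallel to $Mv$, for each $v$, gives $C\succeq s^{-2}\tau M^\top M$. Since $\Pi_E$ commutes with $\mathcal Q$,
$$
\mathbb E[\Delta]\ge\mathbb E\|\Pi_EW\|_F^2-\mathbb E\langle\Pi_EW,\mathcal Q\Pi_EW\rangle=\operatorname{Tr}(N_EC).
$$
The matrix $N_E$ is symmetric by the substitution $g\mapsto g^{-1}$, and positive semi-definite because $|\chi_E|\le q$. The claim follows. ∎

### 6.3 Open Questions

**Targets of Large Rank.** When $n$, $d$ and the rank of $\Theta$ grow in proportion and $\sigma>0$, our lower bounds hold but we have no matching learner. What is the least possible gap in this regime?

**Coordinate-Wise Optimisers.** Adam is not isotropic, so our results cover it only on average over orientations, as in Example 1. Can its gap be substantially smaller when the symmetry is aligned with the coordinate axes?

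## A Useful Facts

### A.1 A Resolvent Inequality

**Lemma 11.** Let $Z\in\mathbb R^{n\times q}$ have i.i.d. $\mathcal N(0,1)$ entries, and let $\gamma>0$. Put $R=(Z^\top Z+\gamma I)^{-1}$ and $T=R/\operatorname{Tr}R$, and define $J$ by (6). Then
$$
\gamma J+(q-1)\frac J{1+J}\le n .
$$

*Proof.* Let $\omega_1,\dots,\omega_q$ be the eigenvalues of $Z^\top Z$ and $t_1,\dots,t_q$ the corresponding eigenvalues of $T$, so that $\sum t_j=1$. Put
$$
\Gamma=\operatorname{Tr}R,\quad b_j=\frac{\omega_j}{\omega_j+\gamma},\quad\beta=\sum b_j,\quad\nu=n-\beta,\quad\bar b=\sum t_jb_j,\quad\rho=\sum t_j^2b_j .
$$
Then $\gamma\Gamma=q-\beta$ and $1-b_j=(q-\beta)t_j$. At most $n$ of the $b_j\in[0,1)$ are non-zero, so $\nu\ge0$.

**Three Identities.** We apply Gaussian integration by parts, $\mathbb E\langle Z,F(Z)\rangle=\mathbb E[\operatorname{div}F(Z)]$, to three smooth fields. They and their derivatives grow at most polynomially, since $1/\Gamma\le\gamma+\|Z\|_F^2$.

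If $z_i$ is the $i$th row of $Z$, then $\partial R/\partial Z_{ij}=-R(e_jz_i^\top+z_ie_j^\top)R$. This gives the first formula below, and applying $-\partial/\partial\gamma$ to it gives the second:
$$
\operatorname{div}(ZR)=\nu\Gamma-\operatorname{Tr}(Z^\top ZR^2)=\Gamma(\nu-\bar b),\qquad
\operatorname{div}(ZR^2)=\Gamma^2\Big(\nu\sum t_j^2-\bar b-2\rho\Big).
$$
For a smooth symmetric function $\Phi$ of the eigenvalues, the product rule reads
$$
\operatorname{div}(\Phi ZR^m)=\Phi\operatorname{div}(ZR^m)+2\sum\frac{\omega_j}{(\omega_j+\gamma)^m}\frac{\partial\Phi}{\partial\omega_j}.
$$

The field $F=\gamma ZR$ has $\langle Z,F\rangle=\gamma\beta$ and gives
$$
\mathbb E[\nu(q-\beta)-\gamma\beta]=\mathbb E\sum b_j(1-b_j).\tag{7}
$$

The field $F=\gamma ZR^2/\Gamma$ has $\langle Z,F\rangle=\gamma\bar b$. Using $\partial\Gamma^{-1}/\partial\omega_j=t_j^2$ and $\gamma\Gamma t_j=1-b_j$, it gives
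$$
\mathbb E[(\gamma+\nu)\bar b]=\mathbb E\Big[\nu-\sum b_j(1-b_j)(1+2t_j-2t_j^2)\Big].\tag{8}
$$

Finally let $\Phi=\|ZT\|_F^2=\bar b/\Gamma$, for which $\partial\Phi/\partial\omega_j=t_j^2(1-2b_j+2\bar b)$. The field $F=\Phi ZR$ has $\langle Z,F\rangle=\Phi\beta=q\Phi-\gamma\bar b$ and gives
$$
\mathbb E[q\Phi]=\mathbb E\Big[(\gamma+\nu)\bar b-\bar b^2+2\sum t_j^2b_j(1-2b_j+2\bar b)\Big].\tag{9}
$$

**Bounding $J$.** By definition,
$$
\gamma J=\mathbb E\Big[q\Phi+\sum b_j(1-b_j)(1+t_j-2t_j^2)^2\Big].
$$
Substitute (9) and then (8), and use $(1+t-2t^2)^2-(1+2t-2t^2)=-t^2-4t^3(1-t)$. The result is
$$
\gamma J=\mathbb E\Big[\nu-\bar b^2+\sum t_j^2b_jc_j\Big],\qquad c_j=1+b_j+4(\bar b-b_j)-4t_j(1-t_j)(1-b_j).
$$

Since $\bar b\le t_jb_j+1-t_j$, we have $\bar b-b_j\le(1-t_j)(1-b_j)$. Hence
$$
c_j\le1+b_j+4(1-t_j)(\bar b-b_j)\le1+b_j+4(1-t_j)(\bar b-t_jb_j).
$$
Now $\bar b-t_jb_j\ge0$ and $4t_j(1-t_j)\le1$, so
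$$
\sum t_j^2b_jc_j\le\rho+\sum t_j^2b_j^2+\sum t_jb_j(\bar b-t_jb_j)=\rho+\bar b^2 .
$$
Thus $J\le h$, where $h$ is defined by $\gamma h=\mathbb E[\nu+\rho]$.

**The Fixed Point.** Consider the convex quadratic $p(y)=(n-y)(q-1-y)-\gamma y$. Expanding,
$$
p(\beta-\rho)=\big[\nu(q-\beta)-\gamma\beta-\nu\big]+(\gamma+\nu)\rho+\rho(q-\beta-1+\rho).
$$
Put $\Lambda=\sum b_j(1-b_j)t_j(1-t_j)\ge0$. We treat the three terms in turn.

- By (7) and (8), the bracket has expectation $-\mathbb E[(\gamma+\nu)\bar b+2\Lambda]$.
- The second term is at most $(\gamma+\nu)\bar b$, because $\rho\le\bar b$.
- The third term is at most $\Lambda$. Indeed $\rho(q-\beta)=\sum t_jb_j(1-b_j)$. Cauchy–Schwarz and $\sum t_j^2\le1$ give $\rho^2\le\sum t_j^2b_j^2$, so that $\rho-\rho^2\ge\sum t_j^2b_j(1-b_j)$.

Therefore $\mathbb E[p(\beta-\rho)]\le0$. Since $\mathbb E[\beta-\rho]=n-\gamma h$, Jensen's inequality gives $p(n-\gamma h)\le0$. This rearranges to
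$$
\gamma h+(q-1)\frac h{1+h}\le n .
$$
The left side increases with $h$, and $J\le h$. ∎

### A.2 Ridge Regression

**Lemma 12.** Let $k=1$ and $f^*(x)=\theta^\top x$ with $s=\|\theta\|>0$, and let $\sigma>0$. Let $w=(\mathbf X^\top\mathbf X+\gamma I)^{-1}\mathbf X^\top\mathbf Y$ with $\gamma=d\sigma^2/s^2$. Its gain satisfies $0<a<1$. The quantity $\varepsilon=\mathbb E(e^\top w)^2$ is the same for all unit vectors $e\perp\theta$, and
$$
\varepsilon\le a^2\,\tau\big(\tfrac{q-1}{d+1}n,\,q,\,s\big)\qquad\text{for all }2\le q\le d-1 .
$$

*Proof.* Define $b_j$ and $\beta$ as above, with $\mathbf X$ in place of $Z$. Rotation invariance gives $a=\mathbb E[\beta]/d\in(0,1)$ and
$$
\mathbb E\|w\|^2=\frac{s^2}d\,\mathbb E\sum b_j^2+\frac{\sigma^2}\gamma\,\mathbb E\sum b_j(1-b_j)=s^2a .
$$
The component of $w$ along $\theta$ has second moment at least $a^2s^2$, and the law of $w$ is invariant under orthogonal maps fixing $\theta$. Hence $\varepsilon\le a^2\tau'$, where
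$$
\tau'=\frac{s^2(1-a)}{(d-1)a}.
$$

Next use (7) with $d$ columns, the bound $\sum b_j(1-b_j)\le\beta(d-\beta)/d$, and Jensen's inequality:
$$
\gamma da\ge\mathbb E[(d-\beta)(n-\beta-\beta/d)]\ge d(1-a)\big(n-(d+1)a\big).
$$
Therefore
$$
n\le\frac{\gamma a}{1-a}+(d+1)a=\frac d{d-1}\frac{\sigma^2}{\tau'}+\frac{(d+1)s^2}{s^2+(d-1)\tau'}\le\frac{d+1}{q-1}\left(\frac{\sigma^2}{\tau'}+\frac{(q-1)s^2}{s^2+q\tau'}\right).
$$
Comparing with (2) gives $\tau'\le\tau(\frac{q-1}{d+1}n,q,s)$. ∎

## B Additional Proofs

### B.1 Proof of Theorem 5

**Part (a).** The stabiliser of $\Theta$ in $K$ is
$$
H=O(E_0)\times O(F_0)\times\prod_{i\ge1}O(E_i),
$$
where $O(E_i)$ acts simultaneously on $E_i$ and $F_i$. It contains the image of $\mathcal G$ and preserves the law of $W$.

Every block is a non-trivial real irreducible representation of $H$. It is either a tensor product of the defining representations of two different factors, or the traceless symmetric or exterior square of one. Since $M$ is fixed by $H$, it follows that $M=\sum_ia_i\Theta_i$.

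For fixed $W$, the quadratic form $C\mapsto\int_H\langle\kappa W,C\rangle^2d\kappa$ on a block $B$ is $H$-invariant and has trace $\|\Pi_BW\|_F^2$. Its eigenspaces are invariant, so it is a multiple of $\|C\|_F^2$. Taking expectations,
$$
\mathbb E\langle W,C\rangle^2=\varepsilon_B\qquad\text{for every unit }C\in B.\tag{10}
$$
The blocks are $\mathcal G$-invariant and each $\Theta_i$ lies in $S$, so $A=\bigoplus_B(A\cap B)$. Sum (10) over orthonormal bases of these spaces and apply (4).

**Part (b).** Let $u\in E_i$ and $v\in F_i$ be unit vectors with $\Theta v=s_iu$. Then $\|\partial_uf^*\|=s_i$ and $u^\top Mv=a_is_i$. If $q\ge1$, Proposition 3 with $E=E_0$ gives
$$
\varepsilon_{0i}\ge a_i^2\,\tau(n,q,s_i).
$$

For the other terms we may assume $\sigma>0$. A pair $\Omega=(\Omega_1,\Omega_2)$ of skew-symmetric matrices acts infinitesimally by $\Omega\cdot W=\Omega_1W-W\Omega_2$. By isotropy, the mean of $W$ under the target $e^{t\Omega}\Theta$ is $e^{t\Omega}M$. With $\delta_t=e^{t\Omega}\Theta-\Theta$, the likelihood ratio of that target to $\Theta$ is
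$$
\exp\Big(\frac{\langle\boldsymbol\xi,\mathbf X\delta_t\rangle}{\sigma^2}-\frac{\|\mathbf X\delta_t\|_F^2}{2\sigma^2}\Big).
$$
It is differentiable in $L^2$ at $t=0$, by dominated convergence and the Gaussian tails of $(\mathbf X,\boldsymbol\xi)$. Hence
$$
\Omega\cdot M=\sigma^{-2}\,\mathbb E\big[W\langle\boldsymbol\xi,\mathbf X(\Omega\cdot\Theta)\rangle\big].
$$
Suppose $\Omega\cdot\Theta=\alpha C$ and $\Omega\cdot M=\alpha'C$, with $\|C\|_F=1$ and $\alpha\ne0$. Since $\mathbb E\langle\boldsymbol\xi,\mathbf XC\rangle^2=n\sigma^2$, Cauchy–Schwarz gives
$$
\mathbb E\langle W,C\rangle^2\ge\Big(\frac{\alpha'}\alpha\Big)^2\frac{\sigma^2}n.\tag{11}
$$

Let $(u',v')$ be a second unit singular pair, with value $s_j$ and $u'\perp u$. Take $\Omega_1=u'u^\top-uu'^\top$ and $\Omega_2=\pm(v'v^\top-vv'^\top)$. Then
$$
\Omega\cdot\Theta=(s_i\mp s_j)(u'v^\top\pm uv'^\top),\qquad\Omega\cdot M=(a_is_i\mp a_js_j)(u'v^\top\pm uv'^\top).\tag{12}
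$$
There are three cases.

- If $i\ne j$, add (11) over the two signs. By (10) the left sides sum to $\varepsilon_{ij}+\varepsilon_{ji}$. The right sides sum to $\sigma^2/n$ times the square bracket in the statement.
- If $i=j$, the lower sign gives $\varepsilon_i^-\ge a_i^2\sigma^2/n$.
- Taking instead $v'\in F_0$ and $\Omega_1=0$ gives $\Omega\cdot\Theta=\pm s_iuv'^\top$ and $\Omega\cdot M=\pm a_is_iuv'^\top$. Hence $\varepsilon_{i0}\ge a_i^2\sigma^2/n$.

Insert these bounds in (a), noting that $N_{ij}=N_{ji}$ for $i,j\ge1$.

**Part (c).** Assume $d>\ell+n+1$. Choose an orthonormal basis of $\mathbb R^k$ in which each vector $v$ lies in an irreducible subrepresentation $\pi$. An element of $S$ restricts to an intertwiner from $\pi$ to $\phi$. So the space $Sv=\{Cv:C\in S\}$ has dimension at most $(\chi_\pi|\chi_\phi)\le\ell$.

This space contains both $Mv$ and $(\mathcal QW)v$. Let $E$ be its orthogonal complement. Lemma 2, with $u$ parallel to $Mv$, gives
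$$
\mathbb E\|W^\perp v\|^2\ge\mathbb E\|\Pi_EWv\|^2\ge\frac{d-\ell-n-1}n\|Mv\|^2 .
$$
Sum over the basis and use (4).

**Part (d).** If $M=0$, the excess risk is at least $\|\Theta\|_F^2$, which is that of the zero predictor. So some $a_i\ne0$. For this $i$ and any $j\ne i$, the two squares in (b) cannot both vanish.

Suppose the bound in (b) is zero. Then $\mathcal G$ acts trivially on $B_i^-$, and on $B_{ij}$ and $B_{ji}$ for every $j\ne i$, including $j=0$.

A pair of orthogonal maps that acts trivially on a non-zero tensor product acts on both factors by the same sign. So if any of these $B_{ij}$ or $B_{ji}$ is non-zero, then $(\phi(g),\psi(g))=\pm(I,I)$ for every $g$.

Otherwise $E_i=\mathbb R^d$ and $F_i=\mathbb R^k$, so $d=k\ne2$ and $\phi=\psi$ under our identification. Each $\phi(g)$ commutes with every skew-symmetric matrix, and hence equals $\pm I$.

In both cases $A=0$, a contradiction. ∎

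### B.2 Proof of Proposition 6

**Part (a).** Let $W_0$ be the least-squares estimate, and let $W$ be a nearest point to $W_0$ in the compact manifold $K\Theta$. Break ties measurably and randomise as in Example 1, so that the learner is isotropic. Then $\|W-\Theta\|_F\le2\|W_0-\Theta\|_F$.

The matrices $\sqrt n(W_0-\Theta)$ converge in law to one with i.i.d. $\mathcal N(0,\sigma^2)$ entries. Their second moments $n\sigma^2dk/(n-d-1)$ converge to that of the limit. So $n\|W_0-\Theta\|_F^2$ is uniformly integrable, and hence so is $n\|W-\Theta\|_F^2$. In particular $a_i\to1$.

The nearest-point map is smooth near $\Theta$, and its derivative there is the projection onto the tangent space $\mathcal T=\{\Omega\cdot\Theta\}$. The delta method and uniform integrability give
$$
n\,\mathbb E[\Delta]\to\sigma^2\dim(A\cap\mathcal T).
$$

The Lie algebra of $K$ is spanned by the generators in (12), the rotations mixing $E_0$ with some $E_i$ or $F_0$ with some $F_i$, and the rotations within $E_0$ or $F_0$, which annihilate $\Theta$. Hence $\mathcal T$ is the sum of all blocks other than $B_{00}$ and the $B_i^+$. This gives the stated limit. The lower bound has the same limit because $n\tau(n,q,s)\to\sigma^2$.

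**Part (b).** The only blocks are $B_{01}$ and $B_1^\pm$. The latter two have total dimension $k^2-1$, which gives the estimate for $N_{01}$. The lower bound follows from Theorem 5(b).

For the upper bound use ridge regression with penalty $d\sigma^2/s^2$. For every unit vector $v$, the vector $Wv$ is the estimate of Lemma 12 for the target $\Theta v$. So $\mathbb E(e^\top Wv)^2=\varepsilon$ for every unit vector $e\perp\Theta v$. By (10), $\varepsilon_{01}=\varepsilon$, and if $k\ge2$ then $\varepsilon_1^++\varepsilon_1^-=2\varepsilon$. Since $N_1^\pm\le(k^2+k-2)/2$, Theorem 5(a) gives
$$
\mathbb E[\Delta]\le(N_{01}+k^2+k-2)\,\varepsilon.
$$
Now apply Lemma 12 with $q=d-k$.

**Part (c).** Here $W=P\Theta$ and $\mathbb E[P]=\frac ndI$. So $M=\frac nd\Theta$ and $\mathbb E\|W\|_F^2=\frac nd\|\Theta\|_F^2$. Because $M\in S$,
$$
\mathbb E[\Delta]\le\mathbb E\|W-M\|_F^2=\frac{d-n}n\|M\|_F^2.\qquad∎
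$$
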